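# Simplex Partitioning and a Dichotomy for Constant-Factor Approximation of General-Valued CSPs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A general-valued constraint satisfaction problem asks to minimize a weighted sum of nonnegative local costs, some of which may be infinite. Examples are Vertex-Cover, Nearest-Codeword, every Min CSP, and Multiway-Cut with a fixed number of terminals. We classify the finite sets of cost functions on a finite domain that admit a constant-factor approximation, with part of the hardness side assuming the unique games conjecture. Two conditions decide the matter. The first is the existence of a certain weak near-unanimity operation. The second is that the basic linear program, once infeasible labels are removed, recognizes the instances of cost zero. If both hold, a new multiscale partition of the simplex rounds this program within a constant factor. If the first fails, every constant factor is NP-hard. If the second fails, the same is true under the unique games conjecture.

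**Keywords:** Approximation, Simplex, Valued CSP, Dichotomy

## 1. INTRODUCTION

Many approximation algorithms for minimization problems share one design. A linear program places each variable in a probability simplex, and a random partition of the simplex turns points into labels. Multiway-Cut [9] and Uniform-Metric-Labeling [20] are the standard examples. Buchbinder, Naor and Schwartz [6] handled both with a partition generated by exponential clocks, and asked whether their method extends to related problems. We study the general form of this question: which problems can be approximated within a constant factor by partitioning a simplex, and can any other method do more?

A *language* $\Gamma$ is a finite set of functions $f:A^{r_f}\to\mathbb Q_{\ge0}\cup\{\infty\}$ on a finite set $A$. An instance $I$ of VCSP($\Gamma$) asks to minimize $\sum_e\omega_e f_e(\mathbf x_e)$, where $f_e\in\Gamma$, $\mathbf x_e$ is a tuple of variables, and $\omega_e\in\mathbb Q_{\ge0}$. We set $0\cdot\infty=\infty$. An assignment is *feasible* if its cost is finite. A $c$-approximation returns, on every feasible instance, an assignment of cost at most $c\cdot\mathrm{OPT}(I)$.

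The languages that can be solved exactly are known [32, 21, 7, 33]. Much less is known about approximation. Khanna *et al.* [19] treated the main Boolean families. For finite costs, Dalmau and Krokhin [13] posed the classification problem, and Dalmau, Krokhin and Manokaran [14] obtained partial results for languages containing equality. Infinite costs add a further difficulty. The hard constraints may form any tractable CSP, including linear equations, whose feasibility the basic linear program cannot decide.

### 1.1 Our Results

Let $B_f=\{\mathbf a:f(\mathbf a)<\infty\}$ and $Z_f=\{\mathbf a:f(\mathbf a)=0\}$. A *polymorphism* of $\Gamma$ is an operation on $A$ that, applied coordinatewise, preserves every $B_f$ and every $Z_f$.

An operation $w$ of arity at least 3 is a *weak near-unanimity* (WNU) operation if $w(x,\dots,x,y,x,\dots,x)$ does not depend on the position of $y$. We write $x\circ y$ for this value. It is a *near-unanimity* (NU) operation if $x\circ y=x$. An operation is *symmetric* if it is invariant under all permutations of its arguments.

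For a feasible instance, let $D^0_x$ be the set of labels that $x$ takes in feasible assignments. The *pruned relaxation* chooses a distribution $p_x$ on $D^0_x$ for each variable. For each constraint it chooses a distribution $\mu_e$ on $B_{f_e}$ whose marginals are the corresponding $p_x$. It minimizes the expected cost, and its value is $\mathrm{LP}^*(I)$. Our two conditions are:

- **(C1)** $\Gamma$ has a WNU polymorphism with $\mathbf z\circ\mathbf b\in Z_f$ for all $f\in\Gamma$, $\mathbf z\in Z_f$ and $\mathbf b\in B_f$.
- **(C2)** Every feasible instance with $\mathrm{LP}^*(I)=0$ has $\mathrm{OPT}(I)=0$.

**THEOREM 1.** *Let $\Gamma$ be a language.*

1. *If (C1) and (C2) hold, then for some constant $c=c(\Gamma)$ there is a deterministic polynomial-time $c$-approximation for VCSP($\Gamma$). Moreover, $\mathrm{OPT}\le c\cdot\mathrm{LP}^*$ on all feasible instances.*
2. *If (C1) fails, approximating VCSP($\Gamma$) within any constant is NP-hard.*
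3. *If (C2) fails, the same holds assuming the unique games conjecture.*

Thus, assuming that conjecture and P $\ne$ NP, one relaxation captures every language that has a constant-factor approximation. A proof of the conjecture has been announced [30], but we keep it as an explicit hypothesis.

Nearest-Codeword fails (C1), and Min-UnCut fails (C2). Minimizing the number of ones subject to Horn clauses satisfies both conditions, although it has no NU polymorphism. So does minimizing ones subject to 2-CNF clauses, although it has no binary symmetric polymorphism.

The algorithm rests on the following partitioning theorem. Its terms are defined in Section 2. Informally, a partition is valid if it never violates a constraint that the fractional solution satisfies exactly.

**THEOREM 2.** *Let $\mathbf A$ be a finite idempotent algebra with an NU term and symmetric terms of all arities. There is a constant $C$ such that, for every $N$, the grid simplex $X_N$ has a random valid partition that separates any two adjacent points with probability at most $C/N$. Given nonnegative weights on adjacent pairs, a valid partition cutting at most a $C/N$ fraction of the weight can be found deterministically, in time polynomial in $N$ and the size of the weights.*

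For finite costs the conditions simplify, and no equality relation is needed. Under the unique games conjecture, this proves the conjecture of [14] that adding equality does not affect constant-factor approximability.

**COROLLARY 1.** *Suppose all costs in $\Gamma$ are finite. If the core of $\Gamma$ has an NU polymorphism and symmetric polymorphisms of all arities, then VCSP($\Gamma$) has a constant-factor approximation. Otherwise every constant factor is NP-hard, assuming the unique games conjecture.*

Our constants depend on $\Gamma$ and are very large. We do not improve the ratio for Multiway-Cut itself.

### 1.2 Techniques

Constraints force the boundaries of a valid partition to be aligned exactly, even in distant parts of the simplex. Near a face, this alignment is needed at every scale. We use two ingredients. The first (Section 3) converts any valid partition into a family whose boundaries move with a shift parameter, but which may be discontinuous at faces. The second (Section 4) combines partitions built at many shifts and scales, and hides the errors of almost all of them. Applying the two recursively proves Theorem 2 (Section 5).

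To handle hard constraints, we use feasible solutions as parameters (Section 6). Under (C1), each feasible solution defines a map on assignments that never increases cost. We shrink the label sets along these maps. When no further shrinking is possible, the WNU operation has become an NU operation. Feasible solutions also drive the unique games reduction (Section 7), where they let us break a permutation constraint at finite cost.

### 1.3 Related Work

Manokaran *et al.* [27] converted integrality gaps of simplex relaxations into unique games hardness. Ene, Vondrák and Wu [16] extended this to finite-valued languages with equality. For such languages, the closest work to ours [14] shows that a finite gap is equivalent to the existence of distributions as in Theorem 2. It constructs them in special cases, and proves that an NU polymorphism is necessary. Robust satisfiability is studied in [24, 3, 12], and hard constraints with unary costs in [15, 23]. For recent bounds on Multiway-Cut see [5, 11].

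Several ideas are borrowed:

- Pruning before solving the linear program comes from Kolmogorov, Krokhin and Rolínek [21].
- Shrinking domains by unary maps with parameters is due to Maróti [28], and the iteration of WNU operations comes from [29].
- Section 2.2 follows the absorption method of [4, 22].
- Cells that shrink near a boundary are a Whitney decomposition, as used for Lipschitz extension in [25].
- Carvalho and Krokhin [10] connected symmetric operations with fixed points of automorphisms.
- Section 7.1 adapts the set cover reduction of [26], with exact covers used as in [1].

## 2. PRELIMINARIES

### 2.1 Instances and Their Powers

We replace every positive finite cost by 1, which changes objective values by a bounded factor. Applying a unary polymorphism then never increases cost. Choose one, $h$, with smallest image and with $h^2=h$. The restriction of $\Gamma$ to this image is its *core*. Passing to the core preserves OPT and $\mathrm{LP}^*$. It also preserves (C1) in both directions, by composing with $h$. So we assume that $\Gamma$ is a core, meaning that all its unary polymorphisms are bijections.

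Let CSP($\Gamma$) be the satisfiability problem for the relations $B_f$ and $Z_f$.

**FACT 1** [8, 29, 7, 33, 2]. *If a core $\Gamma$ has no WNU polymorphism, CSP($\Gamma$) is NP-hard. Otherwise solutions can be found in polynomial time, even with some labels prescribed. In that case, for every prime $p>|A|$, some $p$-ary polymorphism is invariant under cyclic shifts.*

We equip a feasible instance $I$ with lists $D_x\subseteq D^0_x$. The lists will always be *covered*: every listed value occurs in a feasible assignment that respects all lists. Let $B_e$ and $Z_e$ be the relations of constraint $e$ restricted to the lists, with $Z_e=B_e$ if $\omega_e=0$. A *compatible operation* is a family of maps $D_x^m\to D_x$ that preserves every $B_e$ and $Z_e$.

The *power* $I^m$ has a variable $(x,\mathbf a)$ for each $\mathbf a\in D_x^m$. Every choice of $m$ tuples from $B_e$ gives a copy of $e$ on the corresponding variables. This copy has weight 1 if $\omega_e>0$ and all $m$ tuples lie in $Z_e$, and weight 0 otherwise.

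- **(P1)** The zero-cost assignments of $I^m$ with values in the lists are exactly the compatible $m$-ary operations.
- **(P2)** If $g$ is feasible for $I$, then $(x,\mathbf a)\mapsto g(x)$ is feasible for $I^m$.
- **(P3)** If $F$ is feasible for $I^m$, then $F(x,\mathbf a)\in D^0_x$.

For (P3), take feasible $g_1,\dots,g_m$ within the lists with $g_i(x)=a_i$. Then $y\mapsto F(y,(g_1(y),\dots,g_m(y)))$ is feasible for $I$.

### 2.2 Near-Unanimity Algebras

Here and in Sections 2.3–5, $\mathbf A$ is a finite algebra on a set $A$. It is *idempotent*: each operation maps $(a,\dots,a)$ to $a$. A *term* is a composition of operations, and $\langle S\rangle$ is the subalgebra generated by $S$. By idempotence, $\langle S\times S'\rangle=\langle S\rangle\times\langle S'\rangle$. We fix an NU term $t$ of arity $k+1$.

A nonempty subalgebra $S'\subseteq S$ *absorbs* $S$ if $t$ takes a value in $S'$ whenever one argument is in $S$ and the others are in $S'$. A relation is *subdirect* if it projects onto each of its factors.

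**FACT 2** ([4, Theorem 6]; see also [22]). *Let $R'$ and $R$ be subdirect subalgebras of $D^n$, for a finite idempotent algebra $D$. If $R'$ absorbs $R$, and $R$ contains all constant tuples, then $R'$ contains a constant tuple.*

A *network* is a finite CSP instance whose domains are subalgebras of $\mathbf A$ and whose relations are subdirect subalgebras. A variable may repeat in a constraint. A *reduction* is a network on the same variables and scopes whose domains and relations absorb the original ones.

A *tree* consists of nodes labeled by variables and of copies of constraints with matching labels, such that the incidence graph is a finite tree. Its solutions are called *realizations*. By subdirectness, every realization of a subtree extends to the whole tree. A *demand* $(v,a)$ requires each node labeled $v$ to take the value $a$.

**LEMMA 1.** *Let $\mathcal N'$ be a reduction of $\mathcal N$, and fix a set of demands. Suppose that, in every tree, any $k$ of the resulting requirements on nodes are met by some realization in $\mathcal N'$. Then $\mathcal N$ has a reduction inside $\mathcal N'$ in which $v$ has domain $\{a\}$ for each demand $(v,a)$.*

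PROOF. Consider more than $k$ requirements, every proper subset of which can be met. Take $k+1$ realizations, each omitting a different requirement, and apply $t$. The result meets all of them. By induction, every tree has a realization in $\mathcal N'$ meeting all demands. These realizations absorb the set of realizations in $\mathcal N$.

Let $D_v$ consist of the values that such realizations attain at the root of every tree whose root is labeled $v$. Gluing finitely many trees at their roots gives one tree with exactly these root values. Hence $D_v$ is a nonempty absorbing subalgebra. Attaching these trees to the positions of a constraint shows that its relation in $\mathcal N'$, restricted to the sets $D_v$, is subdirect. □

**LEMMA 2.** *If the solutions of $\mathcal N$ project onto every domain, then every reduction $\mathcal N'$ has a solution.*

PROOF. Fix a variable $v$, with domain $D$ in $\mathcal N'$. Take a finite forest with $n\ge1$ nodes labeled $v$. Project its realizations in $\mathcal N'$ and in $\mathcal N$ onto these nodes, obtaining $R'$ and $R$. Solutions of $\mathcal N$ give all constant tuples in $R\cap D^n$. By Fact 2, $R'$ contains a constant tuple $(a,\dots,a)$.

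A disjoint union of forests is a forest, so one value $a$ works for all of them. Lemma 1 gives a smaller reduction in which $v$ has domain $\{a\}$. Repeat this for every variable. □

The next lemma is proved in Appendix A. A *subquotient* is a quotient of a nonempty subalgebra.

**LEMMA 3.** *Let $\mathbf A_1,\dots,\mathbf A_q$ be finite idempotent algebras with a common NU term. Suppose that every subquotient of each $\mathbf A_i$ has an element fixed by all its automorphisms. Then the algebras have common symmetric terms of all arities.*

### 2.3 Partitions of the Simplex

The *grid simplex* $X_N$ consists of the multisets of $N$ elements of $A$. For $p\in X_N$, let $p(S)$ count the elements lying in $S$, and put $d(p,q)=\frac12\|p-q\|_1$. Points at distance 1 are *adjacent*. A *coupling* is a multiset $\mu$ of $N$ tuples, and $\mu_i\in X_N$ is its $i$th marginal.

A partition $\varphi:X_N\to A$ is *valid* if
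$$(\varphi(\mu_1),\dots,\varphi(\mu_k))\in\langle\operatorname{supp}\mu\rangle$$
for every coupling $\mu$ of $k$-tuples. The same then holds for shorter tuples, by repeating a coordinate. Symmetric $N$-ary terms are valid. Applying a term pointwise to valid partitions gives a valid partition.

Through Section 5 we assume that $\mathbf A$ has symmetric terms of all arities.

**LEMMA 4.** *There is an integer $M$ with the following property. Let $\mathcal R$ be a set of $k$-ary relations on $A$. Let $p\in X_N$ and $\rho>0$ satisfy $p(a)>M\rho$ on $\operatorname{supp}p$. Suppose each $R\in\mathcal R$ contains all but $6k\rho$ tuples of some coupling of $(p,\dots,p)$. Then there is a rational distribution $p'$ with $\operatorname{supp}p'\supseteq\operatorname{supp}p$ such that each $R\in\mathcal R$ carries a rational distribution with all marginals $p'$.*

PROOF. The conditions on $p'$ and on these distributions, other than the inclusion of supports, form a rational linear system. Only finitely many such systems arise. The given couplings, divided by $N$, satisfy the system with error less than $(6k/M)\min_{a\in\operatorname{supp}p}p(a)/N$.

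For large $M$, compactness shows that the system is feasible. By Hoffman's bound [17], the distance to a solution is at most a constant times the error. For large $M$ this distance is below every positive entry of $p/N$. Finally, rational solutions are dense among all solutions. □

We fix the constants
$$\kappa=4(M+1),\qquad\lambda=2(k+2),\qquad\Lambda=\lambda\kappa|A|+1,\qquad\Lambda'=k(\Lambda+14).$$

A pair $(p,a)$ is an *$r$-pin* of $\varphi$ if there is a set $H\subseteq A$ with $p(A\setminus H)\le\Lambda r$ such that $\varphi(q)=a$ whenever $\operatorname{supp}q\subseteq H$ and $d(p,q)\le\Lambda'r$. In words, $p$ is near a face, and on that face $\varphi$ equals $a$ around $p$. The value $\varphi(p)$ itself may be different.

## 3. ALGORITHM I - SHIFTED CELLS

Fix $r$ with $1\le r\le N/\Lambda'$, and a spacing $\gamma\in[r,2r]$. For a shift $y$ and $\rho\in\{\gamma,\gamma/2,\gamma/4,\dots\}$, define the *heights* of $p$ by
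$$\ell^\rho(S)=\lfloor(p(S)+y)/\rho\rfloor\qquad(S\subseteq A).$$
The *mesh* of $p$ is the largest such $\rho$ for which $\ell^\rho(\{a\})-\ell^\rho(\emptyset)>M$ for all $a\in\operatorname{supp}p$. This condition implies $p(a)>M\rho$, and it holds whenever $p(a)\ge(M+1)\rho$ on the support.

Let $\mathrm{cell}_y(p)$ record the support, the mesh, and the heights at that mesh. It determines the heights at all coarser meshes.

The *cell network* has the cells $\mathrm{cell}_y(p)$, for $y\in[0,2r]$, as its variables. The domain of a cell is generated by its support. For each such $y$ and each coupling $\mu$ of $k$-tuples, the network imposes the relation $\langle\operatorname{supp}\mu\rangle$ on $(\mathrm{cell}_y(\mu_1),\dots,\mathrm{cell}_y(\mu_k))$.

**Algorithm 1:** Shifted-Cells($\varphi,r,\gamma$)

1. For every $r$-pin $(p,a)$ of $\varphi$, every $q$ with $d(p,q)\le r$, and every $y\in[0,2r]$, create the demand $(\mathrm{cell}_y(q),a)$.
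2. Find a solution $F$ of the cell network that meets these demands.
3. Return the partitions $\varphi_y(p)=F(\mathrm{cell}_y(p))$, for $y\in[0,2r]$.

Each $\varphi_y$ is valid by the definition of the network. The network has polynomial size, and its relations come from a fixed finite set preserved by $t$. So a solution can be found in polynomial time if one exists.

### 3.1 Geometric Interpretation

The cells are cut out by hyperplanes $p(S)=\text{const}$, and they shrink as $p$ approaches a smaller face. One function $F$ serves all shifts. Changing $y$ therefore slides the boundaries without relabeling the cells.

### 3.2 Analysis

Identifying the points of a cell introduces a small error. We first show that these errors do not accumulate.

**LEMMA 5.** *Mark nodes $v_1,\dots,v_k$ of a tree, with repetitions allowed. Let $R$ be the projection of its realizations onto these nodes. Suppose the marked nodes, and all nodes on paths between them, have mesh at most $\rho=\gamma2^{-j}$. If $p_i$ lies in the cell of $v_i$ for some shift, then some coupling of $p_1,\dots,p_k$ has at most $6k\rho$ tuples outside $R$.*

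PROOF. First consider a path from $v$ to $v'$, possibly of length zero, whose nodes have mesh at most $\rho$. Let $Q$ be its binary relation, and let $S+Q$ be the set of $Q$-neighbors of $S$.

A single step comes from a coupling $\mu$, with the same shift at both ends. Its relation $Q'$ satisfies $\mu_{i'}(S+Q')\ge\mu_i(S)$, where $i$ and $i'$ are the positions used. Hence, along the whole path,
$$\ell^\rho_{v'}(S+Q)\ge\ell^\rho_v(S),\qquad\ell^\rho_{v'}(\emptyset)=\ell^\rho_v(\emptyset).$$
For every point $p$ of the cell of $v$, the count $p(S)$ is within $\rho$ of $\rho(\ell^\rho_v(S)-\ell^\rho_v(\emptyset))$. So any points $p,p'$ of the two cells satisfy $p'(S+Q)\ge p(S)-2\rho$. By the defect form of Hall's theorem, they have a coupling with at most $2\rho$ pairs outside $Q$.

Now take the smallest subtree of the incidence graph containing the marked nodes. Call a vertex *key* if it is marked or has degree at least 3. The key vertices split this subtree into fewer than $2k$ paths. At each key node, choose a point of its cell. At each key constraint, use its defining coupling, whose marginals are points of the adjacent cells.

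Couple the two ends of each path as above. Likewise, couple each $p_i$ with the point chosen at $v_i$. All these couplings are arranged in a tree, so they glue into one table with $N$ rows. At most $3k\cdot2\rho$ rows violate a path relation. Every other row extends to a realization. □

**LEMMA 6.** *If $\varphi$ is valid, the solution $F$ in Algorithm 1 exists.*

PROOF. *The initial demands.* Consider $k$ requirements in a tree. They come from points $q_i$ within distance $r$ of pins $(p_i,a_i)$, with sets $H_i$. Couple the $q_i$ by Lemma 5 with $\rho=\gamma$. The number of tuples outside $R\cap\prod_iH_i$ is at most
$$12kr+k(\Lambda+1)r\le(\Lambda'-1)r<N.$$
Replace these tuples by copies of a remaining one. The new marginals are supported in $H_i$ and lie within $\Lambda'r$ of $p_i$. So $\varphi$ labels them $a_i$, and validity gives $(a_1,\dots,a_k)\in R$. Lemma 1 now gives a reduction that meets the demands.

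*Adding a demand.* Among the cells with no demand, choose a cell $c$ of largest mesh $\rho$. We add a demand on $c$ while keeping a reduction. Repeating this for all cells proves the lemma.

Consider all trees with $k$ marked nodes labeled $c$ whose connecting paths avoid demanded cells. Each gives a pair $(R',R)$, by projecting its realizations in the current reduction and in the full network. The relation $R'$ absorbs $R$ and is subdirect on the current domain of $c$. We claim that some $(a,\dots,a)$ lies in every $R'$.

Apply Lemmas 5 and 4 to a point of $c$. We obtain a distribution $p'$ whose support generates the full domain of $c$, and distributions $\mu_R$ on the relations $R$ with all marginals $p'$. Let $n$ be a common denominator.

Form an auxiliary network whose variables are the words $\sigma\in A^n$ with letter frequencies $p'$. Impose $R$ on the rows of every $k\times n$ matrix with column frequencies $\mu_R$. Each map $\sigma\mapsto\sigma_i$ is a solution, and solutions are closed under terms. Thus the solutions project onto the full domain of $c$ at every variable.

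Replacing each $R$ by $R'$ gives a reduction, which has a solution $f$ by Lemma 2. Let $s$ be a symmetric term of arity $n!$, and put
$$a=s\big(f(\sigma\pi):\pi\in S_n\big).$$
This value does not depend on $\sigma$. Applying $s$ to the tuples of $R'$ obtained from all column permutations of one matrix gives $(a,\dots,a)\in R'$. The claim follows.

Finally, take any tree with $k$ marked nodes labeled $c$, and split it at the demanded nodes. By the claim, each piece has a realization in the current reduction with value $a$ on its marked nodes. These realizations agree at the demanded nodes, so they fit together. Lemma 1 lets us add the demand $(c,a)$. □

## 4. ALGORITHM II - FILTERING

For a ternary term $u$, define $e_u(x,y)=(u(x,y,x),u(x,y,y))$. We write $a^j$ for $j$ consecutive arguments equal to $a$.

**LEMMA 7.** *There are a term $T$ of some arity $L$ and ternary terms $u_1,\dots,u_L$ such that, for every $j$:*

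1. *$u_j(x,x,z)=x$;*
2. *$e_{u_j}$ fixes every pair in its image;*
3. *$e_{u_j}$ fixes $\big(T(a^j,b^{L-j}),\,T(a^{j-1},b^{L-j+1})\big)$ for all $a,b\in A$.*

PROOF. Work in the finite algebra of binary term operations of $\mathbf A$. Call a pair $(g,h)$ *sharp* if it is fixed by $e_u$ for some $u$ satisfying (1). The *steps* of $T$ on $(g,h)$ are the pairs in (3), with $g,h$ in place of $a,b$.

We show that every pair has a term all of whose steps are sharp. The proof is by induction on the size of
$$E(g,h)=\langle(g,g),(h,h),(g,h)\rangle.$$
Start with $t$. Its $j$th step is $(g',h')=e_\delta(g,h)$, where $\delta(x,y,z)=t(x^{j-1},z,y^{k+1-j})$. We have $E(g',h')\subseteq E(g,h)$.

If equality holds, then $(g,h)=e_v(g',h')$ for some ternary term $v$. The term
$$u(x,y,z)=\delta\big(v(x,y,x),v(x,y,y),v(x,y,z)\big)\tag{1}$$
satisfies $u(x,x,z)=x$ and $e_u=e_\delta e_v$. So $(g',h')$ is sharp.

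Otherwise, induction gives a term $T'$ for $(g',h')$. Write the current term as $P(z)$, where $z$ is the variable of this step, and replace it by $T'(P(z_1),\dots,P(z_{L'}))$. The step is replaced by the sharp steps of $T'$ on $(g',h')$. By idempotence, the other steps are unchanged. Do this for each remaining step of $t$.

Apply the result to the pair of projections. This gives properties 1 and 3. Composition as in Equation (1) replaces $e_{u_j}$ by any of its powers, and a suitable power also has property 2. □

The filter has $L$ *blocks*. Block $j$ has a central input $x^j_*$. At each *level* $n=0,\dots,n_*$ it has inputs $x^j_{n,i}$, for $i=\pm1,\dots,\pm(k+1)$.

Given a map $P:A\to A$, set $P_0=P$ and
$$P_{n+1}(z)=t\Big(u_j\big(P_n(x^j_{n,-i}),\,P_n(x^j_{n,i}),\,P_n(z)\big):i=1,\dots,k+1\Big).$$
The block computes the functional $\Phi_j(P)=P_{n_*+1}(x^j_*)$.

**Algorithm 2:** Filter($x$)

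1. Set $T_0=T$.
2. For $j=1,\dots,L$, set $T_j(z_{j+1},\dots,z_L)=\Phi_j\big(z\mapsto T_{j-1}(z,z_{j+1},\dots,z_L)\big)$.
3. Return $T_L$.

The output is a term in the inputs. It is computed with $O(n_*+1)$ operations on tables of constant size.

### 4.1 Geometric Interpretation

Place the blocks along a line, with the levels of each block converging geometrically to its center from both sides. The inputs will be samples of a step function, and a sample close to a jump may be wrong. If a level sees no jump, all finer levels become irrelevant. If one sample falls on an isolated jump, its value is irrelevant too.

### 4.2 Analysis

**LEMMA 8.** *Fix a block and omit its index.*

- *(a) If all inputs at level $n$ equal $a$, then $\Phi(P)=P_n(a)$.*
- *(b) If $x_{n-1,-i}=a$ and $x_{n-1,i}=b$ for all $i>0$, then $e_u$ fixes $(P_n(a),P_n(b))$.*
- *(c) Let $n<n_*$, and suppose $e_u$ fixes $(P_n(a),P_n(b))$. Fix an index $i_0$, and suppose $x_{n,i}=a$ for $i<i_0$ and $x_{n,i}=b$ for $i>i_0$. Put $c=a$ if $i_0>0$, and $c=b$ otherwise. If all inputs at level $n+1$ equal $c$, then $\Phi(P)=P_n(c)$.*

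PROOF. In (a), $P_{n+1}$ is constantly $P_n(a)$, and so is every later map. In (b), the pair equals $e_u(P_{n-1}(a),P_{n-1}(b))$.

For (c), put $\alpha=P_n(a)$ and $\beta=P_n(b)$. By (a), $\Phi(P)=P_{n+1}(c)$. If $i_0>0$, all but one of the arguments of $t$ in $P_{n+1}(a)$ are $u(\alpha,\alpha,\alpha)$ or $u(\alpha,\beta,\alpha)$. Both equal $\alpha$. If $i_0<0$, all but one of those in $P_{n+1}(b)$ are $u(\alpha,\beta,\beta)$ or $u(\beta,\beta,\beta)$. Both equal $\beta$. □

## 5. A LIPSCHITZ PARTITION OF THE SIMPLEX

We now combine the two algorithms. Put
$$W=4\lambda(\Lambda'+\kappa),\qquad K=2\kappa(L+2)\lambda^2W.$$
Let $\eta\le1/(\lambda K)$ be a small positive rational constant, to be fixed below.

**Algorithm 3:** Partition($\varphi,r$), for valid $\varphi$ and $1\le r\le N/\Lambda'$

1. Choose $\gamma\sim\mathrm{unif}[r,2r]$ and $\theta\sim\mathrm{unif}[0,r]$ independently. Obtain $(\varphi_y)$ from Algorithm 1.
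2. Put $r_n=\eta r\lambda^{-n}$. If $r_0<1$, return $\varphi_\theta$. Otherwise let $n_*$ be the last $n$ with $r_n\ge1$.
3. Put $\theta_j=\theta+j\lambda Wr_0$. Give each *slot* $v=(j,n,i)$ the position $y_v=\theta_j+iWr_n$, and compute $\psi_v=\text{Partition}(\varphi_{y_v},r_n)$.
4. Let $\psi(p)$ be the output of Algorithm 2 on the inputs $\psi_v(p)$, with central inputs $\varphi_\theta(p)$. Return $\psi$.

All positions lie in $[0,2r]$.

**LEMMA 9.** *The output $\psi$ is valid, and $\psi(p)=a$ for every $r$-pin $(p,a)$ of $\varphi$.*

PROOF. Use induction on the recursion. The output is a term applied to valid partitions. Each $\varphi_y$ equals $a$ within distance $r$ of $p$. Since $\Lambda'r_n\le r$, the pair $(p,a)$ is an $r_n$-pin of $\varphi_y$ with $H=A$. So all inputs of the filter equal $a$. □

Define the *rank* $\tau(p,r)$ as the number of pairs $S,S'\subseteq A$ with $|p(S)-p(S')|\le\kappa r$. It lies between 1 and $4^{|A|}$, and it cannot increase when $r$ decreases.

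**LEMMA 10.** *For sufficiently small $\eta$, there are constants $G_0\le G_1\le\cdots$ such that all adjacent $p,p'$ satisfy*
$$\Pr[\psi(p)\ne\psi(p')]\le G_{\tau(p,r)}/r.$$

PROOF. Take $G_0=1/\eta$, which covers the case $r_0<1$. We use induction on the recursion.

*Step 1: what the slots read.* Let $H_n=\{a:p(a)>Kr_n\}$. This set is nonempty because $Kr_n\le r<N/|A|$. Call level $n$ *clean* if $p(A\setminus H_n)\le(\Lambda-1)r_n$.

For $H=H_n$, let $\rho_H$ be the largest $\rho\in\{\gamma,\gamma/2,\dots\}$ with $2(M+1)\rho\le\min_{a\in H}p(a)$. Then
$$\rho_H\ge Kr_n/\kappa.\tag{2}$$
Define the set of *jumps*
$$J_H=\{y:\ p(S)+y\in\rho_H\mathbb Z\text{ for some }S\subseteq A\}.$$
A slot $v$ at level $n$ is *safe* if the level is clean and $\operatorname{dist}(y_v,J_{H_n})>(\Lambda'+1)r_n$.

Let $v$ be safe, and let $q$ be supported in $H$ with $d(p,q)\le(\Lambda'+1)r_n$. Then $q(a)\ge p(a)/2$ on $H$. So $q$ has support $H$ and mesh at least $\rho_H$. At shift $y_v$, it has the same $\rho_H$-heights as $p$. Hence $\mathrm{cell}_{y_v}(q)$ depends only on $H$ and on the component of $\mathbb R\setminus J_H$ containing $y_v$.

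Let $a$ be the label of this cell. Since the level is clean and $r_n\ge1$, both $(p,a)$ and $(p',a)$ are $r_n$-pins of $\varphi_{y_v}$. By Lemma 9, $\psi_v(p)=\psi_v(p')=a$. We say that $v$ *reads* $a$.

*Step 2: regular levels.* Call a level $n<n_*$ *regular* if none of the numbers
$$\delta=|p(S)-p(S')|\qquad\text{and}\qquad\operatorname{dist}(\delta,\rho_{H_n}\mathbb Z)\qquad(S,S'\subseteq A)$$
lies in $(\kappa r_n,\lambda Kr_n]$. Otherwise call it *irregular*. The set $H_n$ takes at most $|A|$ values. So the number of irregular levels is at most a constant $B$ that does not depend on $\eta$.

Let $n$ be regular. Every count $p(a)$ is at most $\kappa r_n$ or greater than $\lambda Kr_n$. Hence levels $n-1$ (if it exists), $n$ and $n+1$ are clean and share one set $H$. By (2), two jumps within distance $Kr_n/(2\kappa)$ of each other are in fact within distance $\kappa r_n$.

Suppose a slot $v$ at this level is unsafe. Then some jump lies within $(\Lambda'+1)r_n$ of $y_v$. All jumps within $(L+2)\lambda^2Wr_n$ of that jump lie within $(\Lambda'+1+\kappa)r_n$ of $y_v$.

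Consider the other slots of the same block at levels $n-1$, $n$ and $n+1$. If $n=0$, include the level-0 slots of the other blocks. Their distances from $y_v$ are between $Wr_n/2$ and $(L+1)\lambda^2Wr_n$. Our choice of $W$ gives
$$W/2>(\Lambda'+1+\kappa)+\lambda(\Lambda'+1).$$
So all these slots are safe. Those to the left of $y_v$ read one value $a$, and those to the right read one value $b$.

*Step 3: which slots matter.* Block $j$ *stops* at a clean level $m$ if $\operatorname{dist}(\theta_j,J_{H_m})>\lambda Wr_m$. Its slots at that level then read a common value. The block *reaches* $n$ if it stops at no level $m<n$. A slot is *exposed* if it is unsafe and lies at an irregular level that its block reaches.

We claim that $\psi(p)=\psi(p')$ whenever no block reaches $n_*$ and $\psi_v(p)=\psi_v(p')$ for all exposed $v$.

First suppose that level 0 is regular and has an unsafe slot, in block $j$. By Step 2 and Lemma 8(a), earlier blocks act as evaluation at $a$, and later blocks as evaluation at $b$. The output is therefore $\Phi_j(P)$, where $P(z)=T(a^{j-1},z,b^{L-j})$. Lemmas 7(3) and 8(c) give the same value at $p$ and $p'$.

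Otherwise, we show that each block computes the same functional at $p$ and $p'$. Let $n$ be the first level at which the block either stops or has an unsafe slot at a regular level. Every earlier slot is safe or exposed, so $P_n$ is the same at both points, for every $P$. If the block stops, apply Lemma 8(a). If not, then $n\ge1$, and we apply Step 2 with Lemma 8(b,c). This proves the claim.

Reaching and exposure depend only on $p$, $\gamma$ and $\theta$. Write $r_v=r_n$ for a slot at level $n$. By induction, the probability of separation given $(\gamma,\theta)$ is at most
$$U=\mathbf 1[\text{some block reaches }n_*]+\sum_{v\text{ exposed}}G_{\tau(p,r_v)}/r_v.\tag{3}$$

*Step 4: the probability of reaching a level.* Fix $\gamma$. We show that a block reaches $n$ with probability $O_\eta(r_n/r)$.

Group the clean levels below $n$ by their set $H$. Let $m_1<\dots<m_h$ be the last levels of these groups, where $h\le|A|$, and put $m_0=-1$. Unclean levels below $n_*$ are irregular. So group $i$ begins by level $m_{i-1}+B+1$, and (2) gives $\rho_H=\Omega(r_{m_{i-1}})$ for its set $H$. An interval of length $O_\eta(r_{m_{i-1}})$ thus contains $O_\eta(1)$ points of $J_H$.

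Initially $\theta_j$ ranges over an interval of length $r=O_\eta(r_{-1})$. By induction on $i$, the values that do not stop at $m_1,\dots,m_i$ lie in $O_\eta(1)$ intervals of length $O_\eta(r_{m_i})$. Since $n\le m_h+B+1$, the bound follows.

*Step 5: summing.* Put $\tau=\tau(p,r)$. By Step 4 and $r_{n_*}<\lambda$, the indicator in (3) has expectation $O_\eta(1/r)$. Irregular levels with $\tau(p,r_n)<\tau$ contribute $O_\eta(G_{\tau-1}/r)$.

It remains to treat irregular levels with $\tau(p,r_n)=\tau$. Here no $\delta$ lies in $(\kappa r_n,\kappa r]$. So the level is clean and $\rho_{H_n}=\gamma$. Given $\gamma$, each of its slots is unsafe with probability at most $2^{|A|+1}(\Lambda'+1)r_n/r$. These levels therefore contribute $O(G_\tau/r)$, with a constant independent of $\eta$.

Moreover, such a level exists only if some $\delta>\kappa r\ge4r$ satisfies $|\delta-m\gamma|\le\varepsilon$ for an integer $m$, where $\varepsilon=\lambda K\eta r\le r$. This forces $3\delta/(8r)\le m\le5\delta/(4r)$. Each $m$ confines $\gamma$ to an interval of length $2\varepsilon/m$, and these lengths sum to at most $7\varepsilon$. So such a level exists with probability $O(\eta)$.

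Altogether,
$$r\,\mathbb E[U]\le C_\eta(1+G_{\tau-1})+C'\eta\,G_\tau,$$
where $C_\eta\ge1$ and $C'$ does not depend on $\eta$. Fix $\eta\le1/(2C')$ and set $G_\tau=2C_\eta(1+G_{\tau-1})$. Then $\mathbb E[U]\le G_\tau/r$. □

PROOF OF THEOREM 2. A valid partition $\varphi$ exists. One can be found in polynomial time, since validity is a CSP instance preserved by $t$. If $N<\Lambda'$, return it. Otherwise run Partition($\varphi,N/\Lambda'$) and apply Lemma 10. The scales of the subcalls of a call sum to at most $4L(k+1)\eta r\le r/2$. Hence there are $O(N)$ calls in total.

For the deterministic statement, orient each weighted pair arbitrarily. The quantities (3) are constant on the faces of an arrangement of polynomially many lines in the $(\gamma,\theta)$-plane. Choose a rational point minimizing their weighted sum. Pass to each subcall $v$ the weights of the pairs for which $v$ is exposed. By Step 3 and induction, the weight cut is at most the weighted sum of $G_{\tau(p,r)}/r$. □

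## 6. APPROXIMATING GENERAL-VALUED CSPs

We return to a core language $\Gamma$ on $A$, and put $d=|A|$.

### 6.1 Shrinking the Lists

Let $h$ be a compatible unary operation that is not bijective on some list. Replace $h$ by $h^{d!}$, so that $h^2=h$. To *retract*, replace each list by its image, and compose all compatible operations and feasible assignments with $h$.

Retraction keeps the lists covered and preserves the optimum. It does not increase the value of the relaxation. It also preserves symmetry, the WNU and NU identities, and the property $Z_e\circ B_e\subseteq Z_e$.

**LEMMA 11.** *Assume (C1). A feasible instance can be retracted in polynomial time to lists that carry a compatible NU operation, of arity depending only on $\Gamma$.*

PROOF. By Fact 1, we can compute the lists $D^0_x$ and a polynomial number of feasible assignments covering them. The operation $w$ from (C1) is compatible with these lists. Repeat the following.

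If $a\mapsto w(a,\dots,a)$ is not bijective, retract and start again. Otherwise its inverse is one of its powers, and is therefore compatible. Composing with this inverse makes $w$ idempotent.

Let $w^*$ be the composition of $w$ along a complete tree of depth $d!$. It is a WNU operation. Its binary operation $a*b$ is obtained by applying $y\mapsto a\circ y$ to $b$ exactly $d!$ times. Hence
$$a*(a*b)=a*b\qquad\text{and}\qquad Z_e*B_e\subseteq Z_e.$$
For each covering assignment $g$, the maps $a\mapsto a*g(x)$ therefore form a compatible unary operation. If one of them is not bijective, retract and start again, keeping $w$ at its original arity.

Each retraction shortens a list, so the process ends. At the end, $a\mapsto a*c$ is a bijection of $D_x$ for every $c\in D_x$. Given $a,b\in D_x$, put $c=a*b$. Then $a*c=c=c*c$, so $a=c$. Thus $w^*$ is an NU operation. □

**LEMMA 12.** *Assume (C1) and (C2). Then the lists in Lemma 11 can also be made to carry a compatible idempotent symmetric operation of arity $d!$, in polynomial time.*

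PROOF. Start with the lists $D^0_x$. In the power $I^{d!}$, identify $(x,\mathbf a)$ with $(x,\mathbf a')$ whenever $\mathbf a'$ is a permutation of $\mathbf a$. By (P2), every label of $D^0_x$ is feasible at $(x,\mathbf a)$. So the empirical distributions of the tuples form a solution of the pruned relaxation, of value zero.

By (C2) there is a zero-cost assignment, and Fact 1 finds it. By (P3) and (P1), it is a compatible symmetric operation $s$. Carry $s$ through the process of Lemma 11, also retracting along $a\mapsto s(a,\dots,a)$ whenever this map is not bijective. At the end, compose $s$ with the inverse of this map. □

### 6.2 Rounding

PROOF OF THEOREM 1(1). After Lemma 12, each list is an idempotent algebra $(D_x;t,s)$ with an NU operation $t$ and a symmetric operation $s$. Add dummy arguments so that $t$ has arity $k+1$, with $k$ at least every arity in $\Gamma$.

Only finitely many such algebras exist on subsets of $A$. Let $\mathbf P$ be their product, which depends only on $\Gamma$. A subquotient of a factor has at most $d$ elements, so the size of any orbit of its automorphism group divides $d!$. Applying $s$ to an orbit, with equal multiplicities, gives a fixed element. By Lemma 3, Theorem 2 applies to $\mathbf P$.

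A valid partition $\varphi$ for $\mathbf P$ induces a map $\varphi_x$ on multisets over $D_x$: lift the multiset to $\mathbf P$, apply $\varphi$, and project. The result does not depend on the lift, since $\varphi$ preserves the kernel of the projection. The preimages of $B_e$ and $Z_e$ are subalgebras. So the maps $\varphi_x$ send the marginals of any coupling on $B_e$ into $B_e$, and likewise for $Z_e$.

Let $m$ be the number of constraints. Let $\omega^*\ge0$ be the least number such that some feasible assignment has cost zero on all constraints heavier than $\omega^*$. We compute it using Fact 1. If $\omega^*=0$, we are done. Otherwise $\omega^*\le\mathrm{OPT}\le m\omega^*$. For constraints heavier than $m\omega^*$, replace $B_e$ by $Z_e$ and set the weight to zero. This preserves the optimum.

Solve the relaxation on the current lists. Let $\mathrm{LP}\le\mathrm{OPT}$ be its value, and put $\varepsilon_e=1-\mu_e(Z_e)$. For an integer $N$, choose:

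- for each $x$, a multiset $q_x$ of size $N$ within distance $O(1)$ of $Np_x$;
- for each $e$, a coupling $\beta_e$ on $B_e$ with marginals within $O(1)$ of the corresponding $q_x$;
- if $\varepsilon_e<1$, a coupling $\zeta_e$ on $Z_e$ with marginals within $N\varepsilon_e+O(1)$ of the corresponding $q_x$.

Join each marginal to its $q_x$ by a shortest path of adjacent points, and lift the path to $\mathbf P$. Give each step weight $\Omega$ on the paths for $\beta_e$, and weight $\omega_e$ on those for $\zeta_e$. Theorem 2 finds a partition cutting weight at most
$$C_1\big(\mathrm{LP}+(m^2\omega^*+m\Omega)/N\big),$$
where $C_1$ is a positive integer depending only on $\Gamma$.

Take $\Omega=4C_1m\omega^*$ and $N=4C_1m^2$. The weight cut is then at most $3C_1\mathrm{OPT}<\Omega$. No path for a $\beta_e$ is cut, so the assignment $x\mapsto\varphi_x(q_x)$ is feasible. A constraint has positive cost only if $\varepsilon_e=1$ or a path for $\z_e$ is cut, where $\z_e$ denotes $\zeta_e$. The total cost is at most $(3C_1+1)\mathrm{OPT}$.

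For the integrality gap, retract an optimal rational solution of the pruned relaxation, and let $N$ be a common denominator. Leave the weights unchanged. No $O(1)$ errors arise, so the paths for $\beta_e$ are empty. The same argument gives cost at most $(C_1+1)\mathrm{LP}^*$. □

## 7. HARDNESS

Below, a *heavy* constraint has weight larger than every cost under consideration.

### 7.1 When (C1) Fails

PROOF OF THEOREM 1(2). If $\Gamma$ has no WNU polymorphism, Fact 1 shows that deciding whether $\mathrm{OPT}=0$ is NP-hard. So assume it has one.

Call a binary operation $T$ *protective* if $T(\mathbf z,\mathbf b)\in Z_f$ for all $f$, $\mathbf z\in Z_f$ and $\mathbf b\in B_f$. For a polymorphism $h$, put $h_i(a,b)=h(a,\dots,b,\dots,a)$, with $b$ in position $i$.

We claim that some $h_i$ is not protective. Suppose otherwise, and pad $h$ to an odd prime arity $p>d$. Apply a cyclic polymorphism to the $p$ cyclic shifts of $h$. The result is cyclic, hence a WNU operation. On $(\mathbf z,\dots,\mathbf z,\mathbf b)$, all its inner values lie in $Z_f$, so it satisfies (C1). This is a contradiction.

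We reduce from Label-Cover [31]. For every $\delta>0$ there are constant-size label sets for which it is NP-hard to distinguish satisfiable projection games from games of value at most $\delta$.

For each vertex $u$ and label $\ell$, create a table of variables $T_{u,\ell}(a,b)$, for $a,b\in A$. Add the constraints $f(T_{u,\ell}(\mathbf z,\mathbf b))$ that express protectiveness, each with weight $\deg(u)$. Let $C_2$ be the number of constraints per table.

Take an edge $uv$ with projection $\pi$, and a set $Y$ of labels of $v$. List as $T_1,\dots,T_n$ the tables $T_{u,\ell}$ with $\pi(\ell)\in Y$ and the tables $T_{v,\ell'}$ with $\ell'\notin Y$. Create variables for an $n$-ary operation $h$, and force it to be a polymorphism using weight-zero and heavy constraints. Identify $h_i$ with $T_i$. Doing this for all edges and all $Y$ takes constant size per edge.

Given a satisfying labeling, set the tables of the chosen labels to $T(a,b)=b$, and all other tables to $T(a,b)=a$. Each list contains exactly one chosen table, so $h$ can be the corresponding projection. If $E$ is the edge set, the cost is at most $2C_2|E|$.

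Conversely, take an assignment of cost at most $2cC_2|E|$. Let $L_u$ be the set of labels of $u$ whose tables are not protective. Applying the claim with $Y=L_v$ shows that every edge has some $\ell\in L_u$ with $\pi(\ell)\in L_v$. Also $\sum_u\deg(u)|L_u|\le2cC_2|E|$, so at least half the edges have $|L_u|+|L_v|\le4cC_2$. Random labels from these sets satisfy an expected fraction of at least $1/(8c^2C_2^2)$ of the edges. Choosing $\delta$ smaller than this rules out a $c$-approximation. □

### 7.2 When (C2) Fails

**FACT 3** ([16]; see [14, Theorem 1]). *Assume the unique games conjecture. If a finite-valued language contains the cost $\mathbf 1[x\ne y]$ and its basic linear program has infinite integrality gap, then approximating it within any constant is NP-hard.*

Let a finite group $G$ act on a nonempty finite set with no common fixed point. Let $\Pi_G$ be the problem of minimizing the weight of violated constraints $y=\sigma x$, where $\sigma\in G$. Imposing all these constraints on one pair of variables gives an unsatisfiable instance, on which uniform distributions have value zero. So Fact 3 applies to $\Pi_G$.

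PROOF OF THEOREM 1(3). By part (2), we may assume (C1). Let $J$ be feasible with $\mathrm{LP}^*(J)=0<\mathrm{OPT}(J)$. Apply Lemma 11, then keep retracting until every compatible unary operation is bijective. Regard the lists as algebras under all compatible idempotent operations. They have a common NU operation $t$, of some arity $k+1$.

*Finding a group.* Common symmetric terms would round the retracted zero-value solution to a zero-cost assignment. By Lemma 3, there are therefore a variable $x$, a subalgebra $E\subseteq D_x$ and a congruence $\alpha$ on $E$ such that a group $G$ of automorphisms of $E/\alpha$ has no fixed point.

Let $O\subseteq E$ be the preimage of one orbit. Replacing $E$ by $\langle O\rangle$ keeps these properties. For $\sigma\in G$, define the subalgebra
$$R_\sigma=\{(a,b)\in E^2:\sigma[a]=[b]\},$$
where brackets denote $\alpha$-classes.

*Links.* A *$\sigma$-link* is a copy of $J^{|R_\sigma|}$. Write the pairs of $R_\sigma$ as the columns of a matrix with rows $\mathbf a$ and $\mathbf b$. The ends of the link are $(x,\mathbf a)$ and $(x,\mathbf b)$.

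Projections realize every pair of $R_\sigma$ at the ends, at cost zero. Since the lists are covered, (P2) realizes every pair $(a,a)$ at finite cost.

We claim that a zero-cost assignment within the lists, with ends $(a,b)\in E^2$, has $(a,b)\in R_\sigma$. By (P1), it is a compatible operation $F$. Choose $(a,b')$ and $(a',b)$ in $R_\sigma$. Applying $t$ to $F$ and $k$ projections gives an idempotent operation, which preserves $R_\sigma$. Thus, for $0\le j\le k$,
$$t\big((a,b')^j,\,(a,b),\,(a',b)^{k-j}\big)\in R_\sigma.$$
Since $\sigma$ commutes with $t$, this says that
$$t\big([b']^{j+1},[b]^{k-j}\big)=t\big([b']^j,[b]^{k+1-j}\big).$$
Chaining these equalities gives $[b']=[b]$, which proves the claim.

*Guards.* To restrict a variable to $E$, attach a copy of $J^{|E|}$ whose positive weights are made heavy. Identify the variable with $(x,\mathbf e)$, where $\mathbf e$ enumerates $E$. All guards share their diagonal variables $(y,(a,\dots,a))$. Projections realize every value of $E$ at cost zero, and agree on the shared variables.

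*The reduction.* Replace each constraint $v=\sigma u$ of $\Pi_G$ by a chain of links from $u$ to $v$. Use links for $\tau$ and then $\tau^{-1}$, for every $\tau\in G$, followed by one for $\sigma$. Multiply their weights by the weight of the constraint. Guard all ends of links.

A satisfied constraint extends along its chain at cost zero. We next show that every pair in $E^2$ extends feasibly, with all link ends in $E$. For a pair in $O^2$, use one suitable $\tau$-link and keep the value unchanged along the other links. The extendable pairs form a subalgebra, so they include $\langle O^2\rangle=E^2$. Hence the new optimum is at most a constant times the optimum of $\Pi_G$.

Conversely, take a feasible assignment that violates no heavy constraint. By (P3), we may retract it into the lists without increasing its cost. The shared diagonal variables then define a compatible unary operation, which is bijective. Apply its inverse to the whole assignment.

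Every guard is now an idempotent operation, so every guarded value lies in $E$. By the claim, each chain of cost zero has $[v]=\sigma[u]$. The classes thus solve $\Pi_G$ at no greater cost. A constant-factor approximation for VCSP($\Gamma$) would therefore give one for $\Pi_G$. □

### 7.3 Finite Costs

PROOF OF COROLLARY 1. Work in the core. Every assignment is feasible, so pruning does nothing. Condition (C2) is then equivalent to having symmetric polymorphisms of all arities [24; 14, Theorem 3].

An NU polymorphism satisfies (C1). Conversely, assume (C1), make $w$ idempotent, and form $*$ as in Lemma 11. Every constant tuple lies in $B_f$, so each map $a\mapsto a*c$ is a unary polymorphism. It is therefore bijective, and the last step of Lemma 11 shows that $w^*$ is an NU operation. Now apply Theorem 1. □

## 8. OPEN PROBLEMS

Theorem 1 determines whether the best ratio is finite, but not its value. Can the pruned integrality gap be attained in polynomial time, up to any $\varepsilon>0$, for every language satisfying (C1) and (C2)?

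We also leave open whether the two conditions can be decided from $\Gamma$. Finally, exponential clocks [6] give a ratio that does not depend on the number of labels. It would be valuable to know which families of languages share this property.

## APPENDIX

## A. FIXED POINTS AND SYMMETRIC TERMS

We use two published results. The first is Jónsson's lemma [18]: if finitely many finite algebras have a common NU term, then every simple algebra in the variety they generate is a subquotient of one of them.

For the second, a *walk* in a network passes through a sequence of constraints, entering and leaving each at different positions. Let $S+P$ be the set of values reachable from $S$ along the walk $P$.

**FACT 4** (Kozik [22], journal version). *A network over a finite idempotent algebra with an NU term has a solution under the following condition. For every variable $v$, every value $a$ in its domain, and all closed walks $P,Q$ at $v$, there is a $j\ge0$ with $a\in\{a\}+j(P+Q)+P$.*

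PROOF OF LEMMA 3. We show that every group $G$ of automorphisms of a nonempty finite algebra $\mathbf F$ in the variety has a fixed point. Applying this to $S_n$, acting on the free algebra with $n$ generators, gives a symmetric term.

Take a counterexample with $|F|$ least. It has no proper nontrivial $G$-invariant congruence. Otherwise minimality would give a fixed class, which is a smaller invariant subalgebra and so contains a fixed point.

Let $\beta$ be a maximal proper congruence, and let $H\le G$ be its stabilizer. The algebra $\mathbf C=\mathbf F/\beta$ is simple, so it is a subquotient of some $\mathbf A_i$. The group $H$ acts on it.

Write $G$ as the disjoint union of $Hg_1,\dots,Hg_m$, and put $\pi_i(f)=[g_if]_\beta$. The kernels of the $\pi_i$ are the distinct conjugates of $\beta$. Their intersection is $G$-invariant and hence trivial. So $\pi=(\pi_1,\dots,\pi_m)$ embeds $\mathbf F$ in $\mathbf C^m$.

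Consider the network with a single variable $v$ of domain $C$. For each $h_1,\dots,h_m\in H$, impose on $(v,\dots,v)$ the relation
$$\{(h_1\pi_1(f),\dots,h_m\pi_m(f)):f\in F\}.$$
All maps $h\pi_i$ send the uniform measure on $F$ to the same measure on $C$, which has full support.

A step from position $i$ to position $j\ne i$ cannot decrease the measure of a set $S\subseteq C$. If the measure stays equal, the preimage of $S$ in $F$ is a union of classes of both $\ker\pi_i$ and $\ker\pi_j$. These are distinct maximal congruences, so $S$ is empty or equals $C$. Hence every sufficiently long walk takes each singleton to all of $C$.

By Fact 4, the network has a solution $a$. This means that $(Ha)^m\subseteq\pi(F)$, and therefore $\langle Ha\rangle^m\subseteq\pi(F)$. The algebra $\langle Ha\rangle$ is an $H$-invariant subquotient of $\mathbf A_i$. By hypothesis it contains an element $c$ fixed by $H$.

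Let $f$ satisfy $\pi(f)=(c,\dots,c)$. For $g\in G$ and each $i$, write $g_ig=hg_j$ with $h\in H$. Then $\pi_i(gf)=h\pi_j(f)=c$. Since $\pi$ is injective, $gf=f$ for all $g\in G$. This is a contradiction. □
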